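# Positive multiples of monotone operators among pseudomonotone operators: the affine case, a cycle criterion and nowhere density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone test problems for pseudomonotone variational inequalities are often made by multiplying a monotone operator by a positive function. We ask which pseudomonotone operators arise in this way. Every continuous affine operator that is pseudomonotone on an open convex subset of a real Hilbert space does: it becomes monotone after division by $\ell^\gamma$, where $\ell$ is a positive affine function and $0\le\gamma\le2$. Some quadratic operators on a simplex in $\mathbb R^4$ do not. On a convex body in $\mathbb R^d$, we characterize the continuous pseudomonotone operators that are uniform limits of such products by an inequality along finite cycles. They are nowhere dense among the continuous pseudomonotone operators if $d\ge3$, but not if $d=2$. An application to affine variational inequalities is included.

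**Keywords.** Variational inequality; Pseudomonotone operator; Monotone operator; Affine operator; Convexifiability.

**Mathematics Subject Classification.** 47H05; 47J20; 26B25; 90C33.

## 1. Introduction

This paper concerns the operators that occur in the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,z-x^*\rangle\ge0,\quad\forall z\in C, \tag{VIP}$$

where $C$ is a closed convex set in a real Hilbert space $\mathscr H$. Multiplying $M$ by a positive function changes neither the solution set $\mathrm{VI}(C,M)$ nor the pseudomonotonicity of $M$. We call $M$ *monotonizable* on a set $D$ if $hM$ is monotone on $D$ for some $h:D\to(0,\infty)$. No regularity of $h$ is required.

Tan, Li and Qin [1] proved the strong convergence of four inertial subgradient extragradient methods for pseudomonotone problems. They illustrated the scope of their assumptions with two operators,

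$$Mx=\Big(\|x\|+\frac1{\|x\|+\varphi}\Big)x \qquad\text{and}\qquad Mx=\frac{Vx}{1+\|x\|^2},$$

where $\varphi>0$ and $V$ is the Volterra operator [1, Examples 4.2 and 4.4]. Both are monotonizable, and their remaining test problems are monotone. This suggests a question: *how much of the pseudomonotone class is obtained, exactly or approximately, by rescaling monotone operators?*

The corresponding question for functions is classical. De Finetti [2] and Fenchel [3] showed that a function with convex sublevel sets need not be an increasing transform of a convex function. On the other hand, pseudoconvex quadratic functions are convexifiable by a result of Schaible (see [4]), there is no obstruction on finite sets of demand data [5], and concavifiable preferences are dense among convex preferences [6, 7]. These results rely on an underlying function or ordering. Operators that are normal to the level sets of a quasiconvex function were recently characterized in [8].

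Less is known without a potential. Hadjisavvas [9] studied pseudomonotone operators up to positive factors. Bianchi, Hadjisavvas and Schaible [10] proved that if both $M$ and $-M$ are pseudomonotone on $\mathbb R^d$, then $M$ is a positive multiple of a skew affine operator. Affine pseudomonotone operators were studied by Gowda [11] and characterized through matrix inertia by Crouzeix and Schaible [12]. To our knowledge, their monotonizability has not been established. John [13] characterized the finite sets of demand data that can be rescaled to monotone ones; see also [14]. Finite data, however, need not come from a continuous pseudomonotone operator on a convex set (Remark 4.1).

We obtain four results.

1. A continuous affine operator that is pseudomonotone on an open convex subset of $\mathscr H$ is monotonizable by a power of an affine function (Theorem 3.1). In degree two there may be no multiplier of any kind (Example 4.2).
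2. For a continuous pseudomonotone operator on an open convex set, monotonizability is equivalent to an inequality along finite cycles, provided that every point where the operator is nonzero lies on a cycle (Theorem 3.2).
3. For continuous pseudomonotone operators on a convex body in $\mathbb R^d$, that inequality describes exactly the uniform closure of the monotonizable ones (Theorem 3.3).
4. This closure has empty interior if $d\ge3$, in contrast with the density theorems of [6, 7]. Its interior is nonempty if $d=2$ (Theorem 3.4).

Sect. 2 collects definitions and auxiliary lemmas, and Sect. 3 proves the four theorems. Sect. 4 gives examples that mark their limits. Sect. 5 applies the first theorem to affine variational inequalities, and Sect. 6 concludes.

## 2. Preliminaries

An operator $M:D\to\mathscr H$, where $D\subset\mathscr H$, is called:

1. *monotone* if $\langle My-Mx,y-x\rangle\ge0$ for all $x,y\in D$;
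2. *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$;
3. *strongly pseudomonotone* if, for some $c>0$, $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge c\|y-x\|^2$.

A $C^1$ operator on an open convex set is monotone if and only if $\langle M'(x)v,v\rangle\ge0$ for all $x$ and $v$.

Let $M$ be pseudomonotone, and write $x\prec y$ if $\langle Mx,y-x\rangle>0$. In that case $\langle My,y-x\rangle>0$, since $\langle My,x-y\rangle\ge0$ would give $\langle Mx,x-y\rangle\ge0$. Hence $\prec$ is asymmetric, and

$$\rho(x,y):=\frac{\langle Mx,y-x\rangle}{\langle My,y-x\rangle}\in(0,\infty)\qquad\text{for }x\prec y .$$

A *chain* is a finite sequence $x_0\prec x_1\prec\dots\prec x_n$. Its *weight* is $\prod_{i<n}\rho(x_i,x_{i+1})$, which is $1$ if $n=0$. A chain with $n\ge1$ and $x_n=x_0$ is a *cycle*. The *cycle inequality* is the condition

$$\text{every cycle has weight at most }1. \tag{CI}$$

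The first lemma is the standard potential argument of Afriat [5] and Rockafellar [15]; compare [13].

**Lemma 2.1.** *Let $M$ be pseudomonotone on $D$.*

(i) *For $h:D\to(0,\infty)$, the operator $hM$ is monotone if and only if*
$$h(y)\ge\rho(x,y)h(x)\quad\text{whenever }x\prec y. \tag{2.1}$$

(ii) *If $M$ is monotonizable, then* (CI) *holds. The converse is true if $D$ is finite.*

(iii) *Multiplying $M$ by a positive function changes neither its cycles nor their weights. If $M$ is a pointwise limit of pseudomonotone operators satisfying* (CI)*, then $M$ satisfies* (CI).

*Proof.* Monotonicity of $hM$ at the pair $x,y$ reads
$$h(x)\langle Mx,y-x\rangle+h(y)\langle My,x-y\rangle\le0 .$$
This is automatic unless $x\prec y$ or $y\prec x$, which gives (i).

Multiplying (2.1) along a cycle gives (CI). Conversely, suppose that $D$ is finite and (CI) holds. Deleting a cycle from a chain does not decrease its weight. So there is a largest weight $h(y)\ge1$ among chains ending at $y$, and this function satisfies (2.1).

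In (iii), the positive factors cancel along a cycle. A cycle of weight greater than one is described by finitely many strict inequalities, which persist under small changes in the values of $M$. □

The next statement combines the Debrunner–Flor extension theorem with the almost everywhere continuity of monotone maps.

**Lemma 2.2** ([16, Chapter 21], [17])**.** *A bounded monotone operator on a nonempty subset of $\mathbb R^d$ extends to a bounded, Lebesgue measurable, monotone operator on $\mathbb R^d$.*

**Lemma 2.3.** *Let $Y\subset\mathbb R^d$ be finite, and let vectors $a_y$ satisfy $\langle a_y-a_z,y-z\rangle>0$ for distinct $y,z\in Y$. Given monotone linear maps $L_y$, there is a smooth monotone operator $A$ on $\mathbb R^d$ such that $Ax=a_y+L_y(x-y)$ near each $y\in Y$.*

*Proof.* For small $s>0$, the formula defines a bounded monotone operator on the union of the disjoint balls of radius $2s$ about the points of $Y$. Extend it by Lemma 2.2, and convolve with a smooth even probability density supported in the ball of radius $s$. This preserves monotonicity and leaves the operator unchanged within distance $s$ of $Y$. □

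The last lemma combines the Finsler–Debreu compactness argument [18] with the usual first-order test for pseudomonotonicity [19].

**Lemma 2.4.** *Let $C\subset\mathbb R^d$ be compact and convex, and put $W=\operatorname{span}(C-C)$. Let $A$ and $N$ be of class $C^1$ near $C$. Suppose that, for all $x\in C$ and $v\in W\setminus\{0\}$, we have $\langle A'(x)v,v\rangle\ge0$ and*

$$\langle A'(x)v,v\rangle=\langle Ax,v\rangle=0\ \Longrightarrow\ \langle N'(x)v,v\rangle>0. \tag{2.2}$$

*Then $A+\varepsilon N$ is strongly pseudomonotone on $C$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Put $M_\varepsilon=A+\varepsilon N$. We first show that, for small $\varepsilon$, all $x\in C$ and all unit $v\in W$,
$$\langle M_\varepsilon x,v\rangle=0\ \Longrightarrow\ \langle M_\varepsilon'(x)v,v\rangle>0 .$$
Otherwise there are counterexamples $(\varepsilon_k,x_k,v_k)\to(0,x,v)$. They satisfy $\langle N'(x_k)v_k,v_k\rangle\le0$. In the limit, $\langle Ax,v\rangle=\langle A'(x)v,v\rangle=0$ and $\langle N'(x)v,v\rangle\le0$, contrary to (2.2).

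Fix such an $\varepsilon$. By compactness, there is $c>0$ such that $|\langle M_\varepsilon x,v\rangle|\le c$ implies $\langle M_\varepsilon'(x)v,v\rangle\ge c$. Along a segment in $C$, the function $f(s)=\langle M_\varepsilon(x+sv),v\rangle$ thus has $f'\ge c$ wherever $|f|\le c$. Hence $f(0)\ge0$ implies $f(s)\ge c\min\{s,1\}$. Since $C$ is bounded, this is strong pseudomonotonicity. □

## 3. Main results

We work in two settings.

(C1) $\Omega$ is a nonempty open convex subset of $\mathscr H$.

(C2) $C$ is a compact convex subset of $\mathbb R^d$ with nonempty interior. The set $\mathcal P(C)$ of continuous pseudomonotone operators $C\to\mathbb R^d$ carries the uniform metric, and $\mathcal R(C)$ is its subset of monotonizable operators.

### 3.1. Affine operators

The multiplier will be built from an eigenvector of a matrix pencil.

**Lemma 3.1.** *Let $B$ be a nonsingular symmetric matrix with exactly one negative eigenvalue, counted with multiplicity, and let $S$ be skew-symmetric. There are $\lambda\ge0$ and a unit vector $e$ such that $Se=\lambda Be$ and $\langle Be,e\rangle\le0$.*

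*Proof.* We have $\{v:\langle Bv,v\rangle\le0\}=\Gamma\cup(-\Gamma)$ for a closed convex pointed cone $\Gamma$. Put $\Lambda=B^{-1}S$. Since $S$ is skew, the flow $\exp(t\Lambda)$ preserves $\langle Bv,v\rangle$, and by continuity it preserves $\Gamma$. For large $\tau$, the invertible matrix
$$(\tau I-\Lambda)^{-1}=\int_0^\infty \exp(-\tau t)\exp(t\Lambda)\,\mathrm dt$$
therefore maps $\Gamma$ into itself. As in the Perron–Frobenius theorem, Brouwer's theorem on a compact base of $\Gamma$ gives an eigenvector $e\in\Gamma$. Thus $Se=\lambda Be$ for some real $\lambda$.

If $\lambda<0$, transposing $S-\lambda B$ shows that $S+\lambda B$ is singular too. A unit vector $e'$ with $Se'=-\lambda Be'$ satisfies $\langle Be',e'\rangle=0$, and we use $(-\lambda,e')$ instead. □

**Theorem 3.1.** *Assume* (C1)*. Let $Mx=Gx+b$, where $G$ is a bounded linear operator on $\mathscr H$. Then $M$ is pseudomonotone on $\Omega$ if and only if there are a continuous affine function $\ell$, positive on $\Omega$, and a number $\gamma\in[0,2]$ such that $\ell^{-\gamma}M$ is monotone on $\Omega$.*

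*Proof.* Sufficiency is clear. For necessity, translate so that $\Omega$ contains the open ball of radius $r$ about $0$, and put $q(v)=\langle Gv,v\rangle$. The argument consists of three claims.

**Claim 1.** For $x\in\Omega$ and $w\in\mathscr H$,
$$\langle Mx,w\rangle=0\ \Longrightarrow\ q(w)\ge0. \tag{3.1}$$
This is well known [12]. For small $t>0$, pseudomonotonicity gives $0\le\langle M(x+tw),tw\rangle=t^2q(w)$.

**Claim 2.** For every finite-dimensional subspace $W$ and every $\varepsilon>0$, there are $a\in\mathscr H$ with $\|a\|\le1/r$ and $\gamma\in[0,2]$ such that $\ell(x)=1+\langle a,x\rangle$ satisfies

$$\ell(x)\ge0,\qquad \gamma\langle a,v\rangle\langle Mx,v\rangle\le\ell(x)\big(q(v)+\varepsilon\|v\|^2\big) \tag{3.2}$$

for all $x\in\Omega\cap W$ and $v\in W$.

Composing $M$ with the orthogonal projection onto $W$, we may assume that $\mathscr H=W$. If $q\ge0$, take $a=0$ and $\gamma=0$. Otherwise put
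$$B=\tfrac12(G^*+G),\qquad S=\tfrac12(G^*-G).$$
By (3.1), $q$ is nonnegative on a hyperplane, so $B$ has exactly one negative eigenvalue. It suffices to treat small $\varepsilon$, and then Lemma 3.1 applies to $B+\varepsilon I$. It gives $\lambda\ge0$ and a unit vector $e$ such that
$$Se=\lambda(Be+\varepsilon e),\qquad q(e)\le-\varepsilon .$$
Set $\gamma=2/(1+\lambda)$. Since $G^*=B+S$,

$$2Be=\gamma G^*e-\gamma\lambda\varepsilon e,\qquad 0\le\gamma\lambda<2. \tag{3.3}$$

By (3.1), the affine function $k(x)=\langle Mx,e\rangle$ has no zero in $\Omega$. Replacing $e$ by $-e$ if necessary, we have $k>0$ on $\Omega$. Put $\ell=k/k(0)$, so that $a=G^*e/k(0)$. Positivity of $\ell$ on the ball of radius $r$ gives $\|a\|\le1/r$.

Given $x\in\Omega$ and $v$, let $s=\langle Mx,v\rangle/k(x)$. Then $v-se$ is orthogonal to $Mx$. From (3.1) and (3.3),

$$\begin{aligned}
0\le q(v-se)&=q(v)-2s\langle Be,v\rangle+s^2q(e)\\
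&\le q(v)-\gamma s\langle G^*e,v\rangle+2\varepsilon|s|\,\|v\|-\varepsilon s^2\\
&\le q(v)-\gamma\frac{\langle a,v\rangle\langle Mx,v\rangle}{\ell(x)}+\varepsilon\|v\|^2 .
\end{aligned}$$

This proves (3.2).

**Claim 3.** One pair $(a,\gamma)$ satisfies (3.2) with $\varepsilon=0$ for all $x\in\Omega$ and $v\in\mathscr H$.

With the weak topology on the first factor, the set $\{\|a\|\le1/r\}\times[0,2]$ is compact. The pairs that satisfy (3.2) for given $(W,\varepsilon)$ form a nonempty closed subset. These subsets shrink as $W$ grows and $\varepsilon$ decreases, so they have a common point. This proves the claim.

The resulting $\ell$ is nonnegative on the open set $\Omega$ and $\ell(0)=1$. Hence $\ell>0$ on $\Omega$, and

$$\big\langle(\ell^{-\gamma}M)'(x)v,v\big\rangle=\ell(x)^{-\gamma}\Big(q(v)-\gamma\frac{\langle a,v\rangle\langle Mx,v\rangle}{\ell(x)}\Big)\ge0. \tag{3.4}$$

Thus $\ell^{-\gamma}M$ is monotone. □

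**Remark 3.1.** Suppose that $G$ is self-adjoint and not monotone. The computation in Claim 2 then works with $\lambda=\varepsilon=0$ and any $e$ with $q(e)<0$. It shows that $x\mapsto Mx/\langle Mx,e\rangle^2$ is monotone on $\Omega$. Without symmetry, other exponents are needed (Example 4.1).

### 3.2. Exact and approximate monotonizability

The gradient of a pseudoconvex function has no cycles, so (CI) says nothing about it. At the opposite extreme, (CI) is the only obstruction. The construction of small cycles below is Ville's; see [20].

**Theorem 3.2.** *Assume* (C1)*, and let $M:\Omega\to\mathscr H$ be continuous and pseudomonotone.*

(i) *Suppose that every $x$ with $Mx\ne0$ lies on a cycle. Then $M$ is monotonizable if and only if it satisfies* (CI)*. In particular, it is monotonizable if it is a pointwise limit of monotonizable operators.*

(ii) *A point $x$ with $Mx\neq0$ lies on a cycle if $M$ is Fréchet differentiable at $x$ and $\langle M'(x)v,w\rangle\ne\langle M'(x)w,v\rangle$ for some $v,w$ orthogonal to $Mx$.*

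*Proof.* (i) By Lemma 2.1, we only need to construct $h$ from (CI). Call two points of $U=\{x:Mx\ne0\}$ equivalent if they lie on a common cycle, with repetitions allowed. This is an equivalence relation. Its classes are open, because $x'\prec x\prec x''$ implies $x'\prec y\prec x''$ for all $y$ near $x$.

If $x\prec y$, then $x\prec z$ for every $z\in(x,y]$. The segment $[x,y]$ therefore lies in $U$ and, being connected, in one class. So (2.1) can be solved on each class separately.

Fix a point $o$ of a class. For $y$ in that class, let $h(y)>0$ be the supremum of the weights of chains from $o$ to $y$. Appending one fixed chain from $y$ to $o$ and using (CI) shows that $h(y)<\infty$. This function satisfies (2.1). Outside $U$, put $h=1$.

(ii) Interchanging $v$ and $w$ if necessary, assume that
$$\mu:=\tfrac12\big(\langle M'(x)v,w\rangle-\langle M'(x)w,v\rangle\big)>0 .$$
Let $c(s)=(\cos s-1)v+(\sin s)w$. The mean of $\langle M'(x)c,c'\rangle$ over a period is $\mu$. Hence there is a periodic function $t$ with $t(0)=0$ and $t'=\mu-\langle M'(x)c,c'\rangle$. The closed curve
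$$z(s)=x+rc(s)+r^2t(s)\frac{Mx}{\|Mx\|^2}$$
satisfies $\langle Mz(s),z'(s)\rangle=\mu r^2+o(r^2)$ uniformly in $s$ as $r\to0$. For small $r$, a sufficiently fine inscribed polygon starting at $z(0)=x$ is a cycle. □

Without an assumption on cycles, (CI) still gives approximation. We also prescribe the approximating operator near one point, which will be needed in Sect. 3.3.

**Lemma 3.2.** *Assume* (C2)*, and let $M\in\mathcal P(C)$ satisfy* (CI)*. Let $o\in\operatorname{int}C$, let $L$ be a monotone linear map, and let $\eta>0$. There are a smooth monotone operator $A$ on $\mathbb R^d$ and a continuous $g:C\to(0,\infty)$ such that*
$$\max_C\|gA-M\|<\eta,\qquad Ax=Mo+L(x-o)\ \text{ near }o .$$

*Proof.* Take $o=0$. Replace $M$ by $x\mapsto M(\sigma x)$, with $\sigma<1$ close to $1$. We may then assume that the hypotheses hold on a convex body $C'$ containing $C$ in its interior.

Put $K=1+\max_{C'}\|M\|$ and fix $\delta\in(0,1)$. Choose $r>0$ so that $C'$ contains all points within $2r$ of $C$, and so that $\|Mx-My\|\le\delta$ whenever $\|x-y\|\le2r$. Let $Y\subset C'$ be a finite $\delta r$-net of $C'$ containing $0$.

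By Lemma 2.1, there is $h>0$ on $Y$, with $h(0)=1$, such that $hM$ is monotone on $Y$. Put $a_y=h(y)My+\tau y$, where $\tau>0$ is so small that $\|a_y/h(y)-My\|\le\delta$ on $Y$. Lemma 2.3 gives a smooth monotone $A$ with $Ay=a_y$ on $Y$ and $Ax=M0+Lx$ near $0$.

We claim that, for $x\in C$ and unit $v$,

$$\langle Mx,v\rangle>5K\delta\ \Longrightarrow\ Ax\ne0\ \text{ and }\ \langle Ax,v\rangle>-\delta\|Ax\|. \tag{3.5}$$

Choose $y\in Y$ within $\delta r$ of $x-rv$, and let $v'=(x-y)/r$. Then $\|v'-v\|\le\delta$, and monotonicity gives
$$\langle Ax,v'\rangle\ge\langle a_y,v'\rangle\ge h(y)\big(\langle Mx,v\rangle-K\delta-4\delta\big)>0 .$$
This implies (3.5).

By (3.5), $A$ has no zero on the compact set $D=\{x\in C:\|Mx\|\ge6K\delta\}$. For $x\in D$, put $u=Mx/\|Mx\|$ and $u'=Ax/\|Ax\|$. If $u\ne u'$, the unit vector $v=(u-u')/\|u-u'\|$ satisfies
$$\langle u,v\rangle=-\langle u',v\rangle=\tfrac12\|u-u'\| .$$
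By (3.5), either $\|Mx\|\,\|u-u'\|\le10K\delta$ or $\|u-u'\|<2\delta$. In both cases, $\|Mx\|u'$ is within $10K\delta$ of $Mx$.

Now set $g(x)=(\|Mx\|+\tau')/(\|Ax\|+\tau')$ with $\tau'>0$. As $\tau'\to0$, we have $g(x)Ax\to\|Mx\|u'$ uniformly on $D$. Outside $D$,
$$\|g(x)Ax-Mx\|\le2\|Mx\|+\tau'\le12K\delta+\tau' .$$
Thus $\max_C\|gA-M\|\le13K\delta$ for small $\tau'$, and $\delta$ was arbitrary. □

**Theorem 3.3.** *Assume* (C2)*. The closure of $\mathcal R(C)$ in $\mathcal P(C)$ consists exactly of the operators that satisfy* (CI).

*Proof.* One inclusion follows from Lemma 2.1 (ii) and (iii), and the other from Lemma 3.2. □

### 3.3. Nowhere density

The obstruction that we insert is a nonconvex quadrilateral. Let $J(\xi_1,\xi_2)=(-\xi_2,\xi_1)$ and

$$y_1=(3,0),\quad y_2=(1,1),\quad y_3=(0,3),\quad y_4=(-1,-1). \tag{3.6}$$

With indices modulo $4$,

$$\langle Jy_i,y_{i+1}-y_i\rangle=\langle Jy_{i+1},y_{i+1}-y_i\rangle=3\quad\text{for all }i. \tag{3.7}$$

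**Theorem 3.4.** *Assume* (C2).

(i) *If $d\ge3$, then $\mathcal R(C)$ is nowhere dense in $\mathcal P(C)$.*

(ii) *If $d=2$, then every $M\in\mathcal P(C)$ without a zero in $\operatorname{int}C$ belongs to the closure of $\mathcal R(C)$. In particular, this closure has nonempty interior. No operator with a zero in $\operatorname{int}C$ belongs to that interior.*

*Proof.* We prove two claims.

**Claim 1.** Let $M\in\mathcal P(C)$ satisfy (CI), and let $o\in\operatorname{int}C$. If $Mo$ is orthogonal to a two-dimensional subspace $E$, then $M$ is a limit of operators in $\mathcal P(C)$ that violate (CI).

Take $o=0$, identify $E$ with $\mathbb R^2$, and write $x=\xi+z$ with $\xi\in E$ and $z\in E^\perp$. Apply Lemma 3.2 with $Lx=J\xi+z$. We obtain $gA$ as close to $M$ as we wish, with
$$Ax=M0+J\xi+z$$
on a ball of some radius $5s$ about $0$ contained in $C$.

Choose smooth functions $\psi,\chi_1,\chi_2$ as follows.

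- On $[0,\infty)$ we have $\psi'>0$, with $\psi(t)=t$ for $t$ near $0$ and for $t\ge4$, and $\psi(t)=t/46$ on $[1,3]$.
- The function $\chi_1$ maps the unit circle of $E$ into $[0,1]$. It is $0$ in the direction of $y_2$ and $1$ in the directions of $y_1,y_3,y_4$.
- The function $\chi_2:E^\perp\to[0,1]$ has $\chi_2(0)=1$ and vanishes for $\|z\|\ge1$.

For $\xi\neq0$, put $\chi(x)=\chi_1(\xi/\|\xi\|)\chi_2(z)$ and
$$Nx=x+\chi(x)\Big(\frac{\psi(\|\xi\|)}{\|\xi\|}-1\Big)\xi .$$
This extends to a smooth operator. It equals the identity near $E^\perp$ and for $\|x\|\ge\sqrt{17}$. Let $N_sx=sN(x/s)$.

We check (2.2) for $A$ and $N_s$. Only points with $\|x\|<5s$ and $\xi\ne0$ need attention, since $N_s'=I$ elsewhere. At such a point, $\langle A'(x)v,v\rangle=0$ forces $v\in E$. Then $\langle Ax,v\rangle=\langle J\xi,v\rangle=0$ forces $v$ to be parallel to $\xi$. The function $\chi$ is locally constant in that direction, so
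$$\langle N_s'(x)v,v\rangle=\big(1-\chi(x/s)+\chi(x/s)\,\psi'(\|\xi\|/s)\big)\|v\|^2>0 .$$
By Lemma 2.4, $g(A+\varepsilon N_s)\in\mathcal P(C)$ for small $\varepsilon>0$.

By (3.7), the points $sy_1,\dots,sy_4$ form a cycle of this operator for small $\varepsilon$. Its weight is
$$\prod_{i=1}^4\frac{3+\varepsilon\langle Ny_i,y_{i+1}-y_i\rangle}{3+\varepsilon\langle Ny_{i+1},y_{i+1}-y_i\rangle}
=1+\frac\varepsilon3\sum_{i=1}^4\langle Ny_i,\,y_{i+1}-2y_i+y_{i-1}\rangle+O(\varepsilon^2).$$
Here $Ny_2=y_2$, and $Ny_i=y_i/46$ for $i\ne2$. The sum equals $2-(18+18+10)/46=1$. The weight thus exceeds $1$ for small $\varepsilon$, which proves Claim 1.

**Claim 2.** If $d=2$ and $M\in\mathcal P(C)$ has a cycle, then $M$ has a zero in $\operatorname{int}C$.

This is a version of Rose's theorem on two commodities [21]. Take a shortest cycle, with points $x_1,\dots,x_n$ indexed modulo $n$. These points are distinct, $n\ge3$, and $x_i\prec x_j$ holds only for $j=i+1$. Thus $x_{i+1}$ is the unique maximizer of $\langle Mx_i,\cdot\rangle$ on the polygon $\Pi=\operatorname{conv}\{x_1,\dots,x_n\}$. In particular, all $n$ points are vertices.

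A vertex that does not maximize a linear function has an adjacent vertex with a larger value. Hence $x_{i+1}$ is adjacent to $x_i$, and the segments $[x_i,x_{i+1}]$ are the edges of $\Pi$. Every boundary point $z$ lies in some $(x_i,x_{i+1}]$. Then $x_i\prec z$, so $\langle Mz,x_i-z\rangle<0$ and $z\notin\mathrm{VI}(\Pi,M)$.

The set $\mathrm{VI}(\Pi,M)$ is nonempty by Brouwer's theorem. It therefore contains an interior point of $\Pi$, which is a zero of $M$. This proves Claim 2.

If $d\ge3$, the subspace $E$ in Claim 1 always exists, and (i) follows from Theorem 3.3. If $d=2$, an operator without interior zeros has no cycles, so it satisfies (CI). The operators without any zero in $C$ form a nonempty open subset of $\mathcal P(C)$. Finally, Claim 1 applies at every interior zero with $E=\mathbb R^2$. Together with Theorem 3.3, this gives (ii). □

## 4. Examples

**Example 4.1** (The range of exponents in Theorem 3.1 is needed)**.** For $\gamma\in(0,2]\setminus\{1\}$, let
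$$Mx=(x_2,(\gamma-1)x_1)\quad\text{on}\quad\Omega=\{x\in\mathbb R^2:(1-\gamma)x_1>0,\ x_2>0\}.$$
With $\ell=x_2$, the bracket in (3.4) is $\gamma(1-\gamma)x_1v_2^2/x_2\ge0$. So $x_2^{-\gamma}M$ is monotone.

Suppose that $\ell^{-\beta}M$ is monotone for some positive affine $\ell$ and some $\beta\in[0,2]$. For $T=\operatorname{diag}(s,t)$ with $s,t>0$, we have $T\Omega=\Omega$ and $TM(Tx)=st\,Mx$. Hence $\ell$ may be replaced by $\ell\circ T$. After normalizing and passing to a limit, it may be replaced by one of $1$, $x_2$, $|x_1|$.

The first choice fails because $q(v)=\gamma v_1v_2$ is indefinite. For the other two, the quadratic form in (3.4) lacks one square term, so its mixed term must vanish. This gives $\beta=\gamma$ or $\beta=\gamma/(\gamma-1)$. The latter number lies in $[0,2]$ only if $\gamma=2$. Thus $\beta=\gamma$.

**Example 4.2** (Degree two)**.** Let $C$ be the standard simplex in $\mathbb R^5$, with vertices $e_1,\dots,e_5$, and let $W=\{v:\sum_jv_j=0\}$. With indices modulo $5$, define

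$$\begin{aligned}
(Ax)_j&=x_{j-1}-x_{j+1}+x_j(x_{j-2}+x_{j+2})-\tfrac12(x_{j-2}^2+x_{j+2}^2),\\
(Nx)_j&=4(x_{j-2}+x_{j+2})-x_j .
\end{aligned}$$

Differentiation gives
$$\langle A'(x)v,v\rangle=\sum_i x_i(v_{i-2}^2+v_{i+2}^2)\ge0\qquad(x\in C).$$
Suppose that this expression and $\langle Ax,v\rangle$ both vanish for some $v\in W\setminus\{0\}$. There are three cases.

- If $x_i,x_{i+2}>0$ for some $i$, then four coordinates of $v$ vanish. This is impossible.
- If $x$ has support $\{i,i+1\}$, then $v=t(e_{i+1}-e_i)$ and $\langle Ax,v\rangle=t\ne0$. This is also impossible.
- If $x=e_i$, then $v_{i\pm2}=0$ and $\langle Ax,v\rangle=v_{i+1}-v_{i-1}$. Hence $v=t(e_{i-1}-2e_i+e_{i+1})$, and $\langle Nv,v\rangle=2t^2>0$.

By Lemma 2.4, $M=A+\varepsilon N$ is strongly pseudomonotone on $C$ for small $\varepsilon>0$. However,
$$\langle Me_i,e_{i+1}-e_i\rangle=1+\varepsilon,\qquad\langle Me_{i+1},e_{i+1}-e_i\rangle=1-\varepsilon .$$
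The vertices thus form a cycle of weight $\big((1+\varepsilon)/(1-\varepsilon)\big)^5>1$. The violation persists when they are moved slightly into the relative interior.

Now project $M$ onto $W$ and identify the affine hull of $C$ with $\mathbb R^4$. We obtain a strongly pseudomonotone quadratic operator on an open simplex that is not even a pointwise limit of monotonizable operators.

**Example 4.3** (A Lipschitz operator on the whole space)**.** On $\mathbb R^2$, let $M0=0$ and
$$Mx=Jx+\beta(x)x,\qquad\beta(x)=\frac{x_1^+x_2^+}{\|x\|^2},$$
where $t^+=\max\{t,0\}$. As a function of the polar angle $\vartheta$, the coefficient $\beta$ is nonnegative and $1$-Lipschitz. Hence $M$ is Lipschitz.

For pseudomonotonicity, it suffices to show that the sign of $\langle M(x+sv),v\rangle$ is nondecreasing in $s$. This property does not depend on the orientation of the line, and it is clear for lines through $0$. Orient any other line counterclockwise, and let $\omega$ be the polar angle of $v$. Then $\vartheta$ increases through $(\omega-\pi,\omega)$. The angle from $v$ to $M$ is
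$$\vartheta-\omega+\pi/2-\arctan\beta .$$
It is nondecreasing and lies in $(-\pi,\pi/2)$, where the sign of the cosine is nondecreasing. So $M$ is pseudomonotone.

The points (3.6) form a cycle of weight $\frac{3}{5/2}\cdot\frac{7/2}{3}\cdot1\cdot1=\frac75$. By homogeneity, $M$ is not monotonizable on any neighborhood of $0$. Composing $M$ with the orthogonal projection onto a plane gives a pseudomonotone, Lipschitz, sequentially weakly continuous example in every Hilbert space of dimension at least two. It satisfies all the operator assumptions of [1].

**Example 4.4** (The assumption on cycles in Theorem 3.2 cannot be dropped)**.** This example follows the pattern of those in [2, 3]. Let $Mx=(-x_2^+,x_1)$ on $\{x_1>0\}$. Put $f(x)=x_2/x_1$ for $x_2>0$ and $f(x)=x_2$ otherwise. Then $\langle Mx,y-x\rangle$ has the sign of $f(y)-f(x)$. So $M$ is pseudomonotone, has no cycles, and satisfies (CI).

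For every $t>0$, the chain $(1,-1)\prec(t,0)\prec(1,1)$ has weight $1/t$. Letting $t\to0$ shows that (2.1) has no positive solution.

**Remark 4.1.** The four points in Example 4.3 are the fewest possible. Let $x_1,x_2,x_3$ be a cycle of a continuous pseudomonotone operator on a convex set, and let $p=\sum\lambda_ix_i$ solve (VIP) on their convex hull. Pseudomonotonicity gives $\langle Mx_i,x_i-p\rangle\ge0$, that is,
$$\lambda_{i+1}\langle Mx_i,x_{i+1}-x_i\rangle\le\lambda_{i-1}\langle Mx_i,x_i-x_{i-1}\rangle .$$
These inequalities force all $\lambda_i$ to be positive. Multiplying them shows that the weight is at most one.

## 5. Applications to affine variational inequalities

Theorem 3.1 makes monotone techniques available for affine pseudomonotone problems. We illustrate this with Tikhonov regularization and the extragradient method.

Let $C\subset\mathscr H$ be nonempty, closed and convex, with $\|x\|\le R$ on $C$. Let $Mx=Gx+b$ be continuous and pseudomonotone on $\{x:\operatorname{dist}(x,C)<r\}$. Take $\ell$ and $\gamma$ from Theorem 3.1. Since $\ell\ge r\|\nabla\ell\|$ on $C$, we can normalize $\inf_C\ell=1$, and then
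$$\|\nabla\ell\|\le1/r,\qquad 1\le\ell\le1+2R/r\ \text{ on }C .$$
For $\varepsilon\in(0,1)$, the operator $F=\ell^{-\gamma}M+\varepsilon I$ is $\varepsilon$-strongly monotone on $C$. It is Lipschitz there with constant
$$L=1+\|G\|+2(\|G\|R+\|b\|)/r .$$
Starting from $x_0\in C$, with $\chi=1/(2L)$ and the metric projection $P_C$, compute
$$y_n=P_C(x_n-\chi Fx_n),\qquad x_{n+1}=P_C(x_n-\chi Fy_n).$$

**Corollary 5.1.** *Under these assumptions, there is a constant $c$, depending only on $\|G\|$, $\|b\|$, $R$ and $r$, such that*
$$\sup_{z\in C}\langle Mx_n,x_n-z\rangle\le c\,\varepsilon\qquad\text{for all }n\ge\frac{8L}{\varepsilon}\log\frac1\varepsilon .$$

*Proof.* Let $p$ be the unique point of $\mathrm{VI}(C,F)$. The usual extragradient computation, as in the proof of [1, Lemma 3.3] with $C$ in place of the half-space, gives

$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\|x_n-p\|^2-(1-\chi^2L^2)\|x_n-y_n\|^2-2\chi\langle Fy_n,y_n-p\rangle\\
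&\le\|x_n-p\|^2-\tfrac34\|x_n-y_n\|^2-\tfrac\varepsilon L\|y_n-p\|^2\\
&\le\big(1-\tfrac{\varepsilon}{4L}\big)\|x_n-p\|^2 .
\end{aligned}$$

Hence $\|x_n-p\|\le2R\varepsilon$ for the stated $n$. For $z\in C$, the inequality $\langle Fp,p-z\rangle\le0$ yields
$$\ell(x_n)^{-\gamma}\langle Mx_n,x_n-z\rangle\le(2RL+\|Fp\|)\|x_n-p\|+2R^2\varepsilon .$$
It remains to use $\|Fp\|\le\|G\|R+\|b\|+R$ and $\ell(x_n)^\gamma\le(1+2R/r)^2$. □

**Remark 5.1.** Two comments are in order.

(i) The count $O(\varepsilon^{-1}\log\varepsilon^{-1})$ compares with the bound $O(\varepsilon^{-2})$ of [22] for general Lipschitz pseudomonotone operators. It does not include the cost of finding $\ell$ and $\gamma$.

(ii) In the control problems of [1, Sect. 5], the operator has the form $p\mapsto T^*\nabla\Phi(Tp+\bar x)$, where $Tp+\bar x$ is the terminal state. Suppose that $\Phi$ is a nonconvex quadratic function that is pseudoconvex on an open convex set containing the attainable set. By Remark 3.1, division by $\langle\nabla\Phi(Tp+\bar x),e\rangle^2$ makes this operator monotone, where $e$ is any direction of negative curvature of $\Phi$.

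## 6. Conclusions

On open convex sets, continuous affine pseudomonotone operators are monotone up to a power of an affine function. For nonlinear operators the situation is different. Among continuous pseudomonotone operators on a convex body, the cycle inequality describes the closure of the monotonizable ones, and this closure is nowhere dense from dimension three on. Examples 4.2 and 4.3 provide test operators that cannot be made by rescaling. We have not determined whether a quadratic pseudomonotone operator can violate the cycle inequality in dimension two or three, or whether Theorems 3.3 and 3.4 have infinite-dimensional versions.
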